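\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\mainmatter
\title{On the Breakdown Point of Stochastic Gradient Descent with Robust Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Breakdown Point of SGD with Robust Losses}
\institute{}
\maketitle

\begin{abstract}
Bounded losses, such as the Smooth Ramp and Reversed Gompertz losses, were proposed to protect Stochastic Gradient Descent (SGD) from outliers. However, they do not bound the update: an outlier of large norm near the decision boundary can move the iterate arbitrarily far. We ask how many arbitrary outliers SGD with such a loss tolerates without clipping or filtering. Let $\eta$ be the learning rate, and let each example come with probability $\eps$ from an arbitrary fixed distribution. For overlapping classes in dimension at least two and a strongly convex clean objective, we prove that the worst-case long-run error of projected SGD is $\Theta(\sqrt\eta+\eps^{3/2}/\eta)$ whenever $\eps^{3/2}\le\eta/\log^2(1/\eta)$. Without projection, a run of $T=\eta^{-1}\log^2(1/\eta)$ steps breaks down at $\eps=\eta^{2/3+o(1)}$, that is, at $T^{1/3+o(1)}$ outliers. The protection comes from the noise of SGD itself, and gradient flow on the same loss fails for every $\eps>0$. With $\eta=\eps$, projected SGD matches the worst-case error $\Theta(\sqrt\eps)$ of the exact minimizer of the contaminated nonconvex objective.
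\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) is a standard way to train linear classifiers on large datasets, because each update needs only one example \cite{bottou,pegasos}. For the same reason, it is exposed to bad examples. No other example is present to outvote a bad one when the update is made.

Han, Tsang and Chen \cite{han} address this problem for noisy labels with a family of robust losses designed for SGD. Its two representatives are the Smooth Ramp Loss and the Reversed Gompertz Loss. They treat a mislabeled instance as an outlier and show that its weight decreases as it moves away from the hyperplane. However, the update is a weight times the feature vector. An instance can be far from the data and still close to the hyperplane, and then its update is as large as its norm. Such instances arise when features are corrupted along with labels.

This raises a question: if outliers may have any label, any direction and any norm, does a robust loss still protect SGD, and against how many of them? One might expect no protection. Indeed, for any $\eps>0$, a single outlier of weight $\eps$ keeps gradient flow on a robust loss away from the solution forever (Proposition~\ref{prop}).

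Our main idea is that SGD is hard to aim at. Let $q=-r'$, where $r$ is the loss. An outlier of norm $R$ in direction $\uu$ moves the iterate $\w$ by $\eta Rq(Rs)$, where $s=\ip{\uu}{\w}$. As a function of $s$, this is a spike of height about $\eta R$ and width about $1/R$. Its area is $\eta$ times the total drop of the loss, whatever $R$ is. So a bounded loss limits the typical damage, provided that $s$ is spread out. About $1/\eps$ clean steps separate two outliers, and when $\eps\ge\eta$ they spread $s$ over a length $\eta/\sqrt\eps$. This suggests a damage of $\sqrt\eps$ per outlier, or $\eps^{3/2}$ per step, against a recovery of $\eta$ per step.

This estimate looks wasteful, since clean SGD is spread over the much larger length $\sqrt\eta$. We show that it is exact. Some outliers can hold the iterate in a layer of width $\eta/\sqrt\eps$, so that others can be aimed at it. Our contributions are the following.
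\begin{enumerate}
\item We prove convergence bounds for SGD with robust losses that hold uniformly over all outlier distributions, with no moment or norm condition. They cover both nonconvex and strongly convex clean objectives.
\item We construct a matching contamination at every nonzero, locally strongly convex minimizer in dimension at least two. This determines the worst-case error up to constants and shows that the breakdown exponent is $2/3$.
\item We show that the bounded loss and the stochastic updates are both needed. Together they match exact minimization of the contaminated objective.
\end{enumerate}

\section{Related Works}
First, our work concerns SGD on corrupted streams. The guarantees we know against unbounded outliers change the algorithm. Merad and Ga\"iffas \cite{merad} clip gradients at a quantile, van Erven et al.\ \cite{erven} discard extreme gradients, and Haddock et al.\ \cite{haddock} filter by loss quantiles. Quantile clipping can achieve an error smaller than $\sqrt\eps$, and we do not propose to replace it. Our subject is the unclipped method. For that method, Pesme and Flammarion \cite{pesme} treat the $\ell_1$ loss with corrupted responses, and Diakonikolas et al.\ \cite{dktz} treat a sigmoid surrogate with adversarial labels. Both keep the features clean. The standard nonconvex analysis \cite{ghadimi} needs a variance bound, which outliers of arbitrary norm destroy. Our bounds allow features and labels to be corrupted without limit.

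Second, our work concerns bounded losses for classification \cite{collobert,han}. Bianco and Yohai \cite{bianco} use such losses in logistic regression. Their estimator is known to have an unbounded influence function, and Croux and Haesbroeck \cite{croux} repair this by downweighting leverage points. These statistical results describe a minimizer. Ours describe the algorithm, whose robustness depends on its learning rate.

Finally, our work uses the noise of SGD. Kleinberg et al.\ \cite{kleinberg} view this noise as smoothing the objective. Ding et al.\ \cite{ding} bound the error of constant-step SGD from below, and remark that a poisoning attacker therefore cannot control the model precisely. Their remark is the closest precedent that we know for our idea, but it does not bound the damage. Our anti-concentration lemma adapts the antichain argument of Erd\H{o}s \cite{erdos} and the Bernoulli decomposition of Aizenman et al.\ \cite{aizenman}. Our lower bound uses an exponential drift argument in the style of Hajek \cite{hajek}. We know of no earlier determination of the outlier fraction tolerated by unclipped SGD with a bounded loss.

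\section{Robust Losses for SGD under Arbitrary Outliers}
We first define the losses and the contamination model. We then state the convergence bounds and the matching breakdown results. All proofs are in the appendices.

\subsection{Notations and Definitions}
We use linear classifiers without intercept, so an example $(\mathbf{x},y)$ enters only through $\vv=y\mathbf{x}\in\mathbb{R}^d$. Clean examples follow a distribution $P$ on the unit ball, which may be an empirical distribution. For $\lambda>0$, the clean objective is
\[
G(\w)=\frac\lambda2\|\w\|^2+\E_P\,r(\ip{\w}{\vv}).
\]

\begin{definition}\textbf{(Regular robust loss)}
A loss $r$ is a regular robust loss if $q=-r'$ is positive, log-concave and continuously differentiable, with $L=\sup|q'|<\infty$ and $B=\int q<\infty$.
\end{definition}

\begin{remark}
The condition $B<\infty$ says that $r$ is bounded. Both losses of \cite{han} qualify. For the Smooth Ramp Loss $a_1/(1+e^{a_2(z+a_3)})$ with $a_1,a_2>0$, $q$ is a multiple of a logistic density. For the Reversed Gompertz Loss $\exp(-e^{c^*z})$ with $c^*>0$, it is a Gumbel density. In general, $q$ is unimodal and decays at least exponentially in both directions. We write $\bar q=\sup q$.
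\end{remark}

\begin{definition}\textbf{(Overlap)}
The classes overlap if $P(\ip{\uu}{\vv}<0)>0$ for every $\uu\ne\mathbf 0$.
\end{definition}
For example, overlap holds if the features span $\mathbb{R}^d$ and each label is flipped with a fixed probability in $(0,1)$.

Following \cite{han}, a stationary point $\w^*$ satisfies \emph{Augmented Restricted Strong Convexity (ARSC)} if $G$ is $\alpha$-strongly convex on a ball of radius $\gamma$ about $\w^*$, for some $\alpha,\gamma>0$.

Unless stated otherwise, $r$ is a regular robust loss and $0<\eta\le\eta_0$. The positive constants $\eta_0,c,C$ may depend on $P,r,\lambda$ and $\w^*$, and through $P$ on the dimension. They never depend on $\eta$, $\eps$, $T$ or the outliers.

\subsection{SGD on a Contaminated Stream}
We use Huber's model \cite{huber}. The examples $\vv_0,\vv_1,\dots$ are independent. Each is drawn from $P$ with probability $1-\eps$, and from an arbitrary fixed distribution $Q$ on $\mathbb{R}^d$ with probability $\eps$. Starting from $\w_0=\mathbf 0$, the update is
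\begin{equation}\label{sgd}
\w_{t+1}=\Pi\big[(1-\eta\lambda)\w_t+\eta\,q(\ip{\w_t}{\vv_t})\,\vv_t\big].
\end{equation}
In \emph{plain SGD}, $\Pi$ is the identity, which gives the update of \cite{han}. In \emph{projected SGD}, $\Pi$ is the projection onto
\[
W=\{\w:\|\w\|\le\rho\},\qquad \rho=2\bar q/\lambda,
\]
a safeguard of the kind used in \cite{pegasos}. Every stationary point of $G$ has norm at most $\rho/2$, and a clean step never triggers the projection.

\begin{definition}\textbf{(Worst-case error)}
If $G$ has a unique minimizer $\w^*$, the worst-case error of projected SGD is
\[
\mathcal E(\eta,\eps)=\sup_Q\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\E\|\w_t-\w^*\|.
\]
\end{definition}

\subsection{Convergence Analysis}
The first theorem bounds the effect of all outlier distributions at once. Parts (a) and (b) need no convexity. Part (a) transfers the guarantees to plain SGD outside an event of the stated probability.

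\begin{theorem}\label{upper}
Assume that the classes overlap, and put $\omega=\sqrt\eps+\sqrt\eta$. The following hold for every $Q$ and every $T\ge1$.
\begin{enumerate}
\item[(a)] Plain and projected SGD agree for the first $T$ steps, except with probability at most $C\eps(\omega T+\sqrt T)$.
\item[(b)] Projected SGD satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla G(\w_t)\|^2\le C\Big(\frac1{\eta T}+\eta+\frac{\eps\omega}{\eta}\Big).
\]
\item[(c)] If $G$ is $\alpha$-strongly convex on $W$, projected SGD satisfies
\[
\E\|\w_T-\w^*\|\le C\Big(e^{-\alpha\eta T}+\sqrt\eta+\frac{\eps^{3/2}}{\eta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Convexity in (c) is asked only of the clean objective, and it holds for instance when $\lambda>L$. The contaminated objective can be nonconvex and arbitrarily steep for every $\lambda$. The distribution $Q$ may be chosen with full knowledge of $P,r,\lambda$ and $\eta$. It may not react to the realized iterates, since it could then place every outlier exactly on the current hyperplane.
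\end{remark}

\subsection{Breakdown Analysis}
The term $\eps^{3/2}/\eta$ cannot be improved. The next theorem shows this for every clean distribution with a nonzero ARSC point, and it does not need overlap.

\begin{theorem}\label{lower}
Let $d\ge2$, and let $\w^*\neq\mathbf 0$ satisfy ARSC. There are constants $\gamma_0,\Lambda>0$ such that the following holds. For $T\ge\Lambda\eta^{-1}\log(1/\eta)$, let
\[
F_T=\frac1T\sum_{t<T}\Pr\big(\|\w_t-\w^*\|>\gamma_0\big).
\]
\begin{enumerate}
\item[(a)] If $\eps\ge\Lambda\eta$, there is a $Q$ for which both plain and projected SGD have
\[
F_T\ge c\min\big\{\eps^{3/2}/\eta,\ \log^{-2}(1/\eta)\big\}.
\]
\item[(b)] Fix $\delta>0$. If $\eps\ge\eta^{2/3-\delta}$ and $\eta$ is small enough, there is a $Q$ for which plain SGD has $F_T\ge c_\delta>0$.
\end{enumerate}
In both cases, $Q$ does not depend on $T$, and the bound holds from every initial point in $W$.
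\end{theorem}

The contamination has three parts, all nearly orthogonal to $\w^*$. A \emph{wall} sits at distance about $\sqrt\eps$ from $\w^*$ and blocks the iterate from one side. A \emph{lift} carries the iterate to that side, where the clean gradient presses it against the wall. A \emph{launcher} is aimed at the resulting thin layer and throws the iterate far away.

Combining the two theorems answers our question.

\begin{theorem}\label{main}
Let $d\ge2$, let the classes overlap, and let $G$ be strongly convex on $W$ with minimizer $\w^*\ne\mathbf 0$.
\begin{enumerate}
\item[(a)] If $\eps^{3/2}\le\eta/\log^2(1/\eta)$, then
\[
c\Big(\sqrt\eta+\frac{\eps^{3/2}}\eta\Big)\le\mathcal E(\eta,\eps)\le C\Big(\sqrt\eta+\frac{\eps^{3/2}}\eta\Big).
\]
For larger $\eps$, we have $\mathcal E(\eta,\eps)\ge c/\log^2(1/\eta)$.
\item[(b)] Run plain SGD for $T=\lceil\eta^{-1}\log^2(1/\eta)\rceil$ steps with $\eps=\eta^a$, and let $\eta\to0$. If $a>2/3$, then uniformly in $Q$ we have $F_T\to0$ and $\w_T\to\w^*$ in probability. If $0<a<2/3$, then $\liminf\sup_QF_T>0$.
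\end{enumerate}
\end{theorem}

Thus the critical number of outliers in such a run is $T^{1/3+o(1)}$. Among learning rates that are powers of $\eps$, the best is $\eta=\eps$, with error $\Theta(\sqrt\eps)$. Every higher power gives a larger worst-case error.

\section{Comparison with Baselines}
Since our claims concern the worst case, we compare methods by proof instead of by experiment. Write
\[
G_Q(\w)=G(\w)+\eps\big(\E_Q\,r(\ip{\w}{\vv})-\E_P\,r(\ip{\w}{\vv})\big)
\]
for the contaminated objective. The first baseline removes the stochastic updates, and the second removes the bounded loss. The third minimizes $G_Q$ exactly.

\begin{proposition}\label{prop}
Make the assumptions of Theorem~\ref{main}, and let $\eps>0$ be small.
\begin{enumerate}
\item[(a)] There is a point mass $Q$ for which gradient flow on $G_Q$ from $\mathbf 0$ stays at distance at least $\|\w^*\|$ from $\w^*$ forever.
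\item[(b)] For the logistic loss, with $G$, $W$ and $\w^*$ defined from that loss, $\mathcal E(\eta,\eps)\ge c(\sqrt\eta+\min\{1,\eps/\eta\})$.
\item[(c)] The supremum over $Q$ of the distance from $\w^*$ to a minimizer of $G_Q$ on $W$ is $\Theta(\sqrt\eps)$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{Worst-case distance to the clean minimizer as $\eps\to0$.}
\begin{tabular}{|l|l|c|}
\hline
METHOD & LOSS & ERROR\\\hline
Gradient flow & robust & $\Omega(1)$\\\hline
Projected SGD, any $\eta\le\eta_0$ & logistic & $\Omega(\eps^{1/3})$\\\hline
Exact minimizer & robust & $\Theta(\eps^{1/2})$\\\hline
Projected SGD, $\eta=\eps$ & robust & $\Theta(\eps^{1/2})$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
A bounded loss protects SGD against outliers of any size, because the noise of SGD keeps them from being aimed. The protection ends at an outlier fraction of about $\eta^{2/3}$. Up to a logarithmic factor below this point, we have determined the worst-case error within constants. Several questions remain open. Our model covers one pass over independent data and sampling with replacement, but not the repeated reshuffling used in \cite{han}. We have not tracked the dependence on the dimension. Our guarantee for plain SGD has a finite horizon, and we have not determined the exact error of projected SGD beyond the range of Theorem~\ref{main}(a).

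\begin{thebibliography}{99}
\bibitem{aizenman} Aizenman, M., Germinet, F., Klein, A., Warzel, S.: On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. Probab. Theory Relat. Fields 143 (2009)
\bibitem{bianco} Bianco, A.M., Yohai, V.J.: Robust estimation in the logistic regression model. In: Robust Statistics, Data Analysis, and Computer Intensive Methods (1996)
\bibitem{bottou} Bottou, L.: Large-scale machine learning with stochastic gradient descent. In: COMPSTAT (2010)
\bibitem{collobert} Collobert, R., Sinz, F., Weston, J., Bottou, L.: Trading convexity for scalability. In: ICML (2006)
\bibitem{croux} Croux, C., Haesbroeck, G.: Implementing the Bianco and Yohai estimator for logistic regression. Comput. Stat. Data Anal. 44 (2003)
\bibitem{dktz} Diakonikolas, I., Kontonis, V., Tzamos, C., Zarifis, N.: Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742 (2020)
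\bibitem{ding} Ding, Z., Chen, Y., Li, Q., Zhu, X.: Error lower bounds of constant step-size stochastic gradient descent. arXiv:1910.08212 (2019)
\bibitem{erdos} Erd\H{o}s, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945)
\bibitem{erven} van Erven, T., Sachs, S., Koolen, W.M., Kot{\l}owski, W.: Robust online convex optimization in the presence of outliers. In: COLT (2021)
\bibitem{ghadimi} Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23 (2013)
\bibitem{haddock} Haddock, J., Ma, A., Rebrova, E.: Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040 (2026)
\bibitem{hajek} Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14 (1982)
\bibitem{han} Han, B., Tsang, I.W., Chen, L.: On the convergence of a family of robust losses for stochastic gradient descent. arXiv:1605.01623 (2016)
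\bibitem{huber} Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Stat. 35 (1964)
\bibitem{kleinberg} Kleinberg, R., Li, Y., Yuan, Y.: An alternative view: when does SGD escape local minima? In: ICML (2018)
\bibitem{merad} Merad, I., Ga\"iffas, S.: Robust stochastic optimization via gradient quantile clipping. Trans. Mach. Learn. Res. (2024)
\bibitem{pesme} Pesme, S., Flammarion, N.: Online robust regression via SGD on the $\ell_1$ loss. In: NeurIPS (2020)
\bibitem{pegasos} Shalev-Shwartz, S., Singer, Y., Srebro, N., Cotter, A.: Pegasos: primal estimated sub-gradient solver for SVM. Math. Program. 127 (2011)
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{upper}}
Put $\beta=\lambda+L$, so that $\|\nabla^2G\|\le\beta$, and assume $\eta\beta\le1$. Define the \emph{kick} $\kk_t$ to be $\eta q(\ip{\w_t}{\vv_t})\vv_t$ on an outlier step and $\mathbf 0$ on a clean step. With $M(\w)=\w-\eta\nabla G(\w)$, the update \eqref{sgd} reads
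\begin{equation}\label{split}
\w_{t+1}=\Pi[\bar\w_t+\kk_t],\qquad \bar\w_t=M(\w_t)+\eta\xi_t,
\end{equation}
where $\|\xi_t\|\le2\bar q$ and $\|\E[\xi_t\mid\w_t]\|\le\eps\bar q$. Directly from \eqref{sgd},
\begin{equation}\label{inward}
\|\bar\w_t\|\le(1-\eta\lambda)\|\w_t\|+\eta\lambda\rho/2 .
\end{equation}
Hence $\w_t\in W$ implies $\bar\w_t\in W$. In that case also $\|\bar\w_t-\w_t\|\le3\bar q\eta$.

\begin{lemma}\label{small}
Assume overlap, and run SGD on clean examples from any $\w_0\in W$. For every unit vector $\uu$, interval $J$ of length $\eta$, and $n\ge0$,
\[
\Pr(\ip{\uu}{\w_n}\in J)\le C\big((n+1)^{-1/2}+\sqrt\eta\big).
\]
This needs only that $q$ is positive, bounded and Lipschitz.
\end{lemma}
\begin{proof}
It suffices to prove the bound $C(n+1)^{-1/2}$ for $n\le c_0/\eta$, with a small constant $c_0$. For larger $n$, condition on $\w_{n-\lfloor c_0/\eta\rfloor}$.

Let $Y=q(\ip{\w_0}{\vv})\ip{\uu}{\vv}$ with $\vv\sim P$. The means of the positive and negative parts of $Y$ are positive by overlap, and continuous in $(\w_0,\uu)$. By compactness, both are at least a constant $2a>0$. Hence the events $Y\ge a$ and $Y\le-a$ each have probability at least $p=a/\bar q$. Let $P_+$ and $P_-$ be $P$ conditioned on these events. Then $P=pP_++pP_-+(1-2p)P_0$ for some distribution $P_0$.

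Generate each example as follows. With probability $1-2p$, draw it from $P_0$. Otherwise draw $\vv^+\sim P_+$ and $\vv^-\sim P_-$, and select one by a fair sign. Condition on everything except the signs, and let $\nu$ be the number of signs.

For every choice of signs, the trajectory stays within $3\bar qc_0$ of $\w_0$. Switch one sign from $-$ to $+$. The iterate just after that step changes by a vector $\Delta$ with
\[
\|\Delta\|\le2\bar q\eta,\qquad \ip{\uu}{\Delta}\ge(2a-6L\bar qc_0)\eta .
\]
Every later step is the identity plus an $\eta\beta$-Lipschitz map. So the change in $\w_n$ differs from $\Delta$ by at most $(e^{\beta c_0}-1)\|\Delta\|$. For small $c_0$, the switch therefore increases $\ip{\uu}{\w_n}$ by at least $a\eta$, whatever the other signs are.

It follows that the sign vectors placing $\ip{\uu}{\w_n}$ in a given half-open interval of length $a\eta$ form an antichain. By Sperner's theorem, an antichain in $\{-,+\}^\nu$ has at most $\binom{\nu}{\lfloor\nu/2\rfloor}\le2^\nu(\nu+1)^{-1/2}$ elements. Since $\nu$ is binomial with parameters $n$ and $2p$,
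\[
\E(\nu+1)^{-1/2}\le\big(\E(\nu+1)^{-1}\big)^{1/2}\le(2p(n+1))^{-1/2}.
\]
Finally, cover $J$ by $\lfloor1/a\rfloor+1$ such intervals. \qed
\end{proof}

\begin{lemma}\label{influence}
Assume overlap. For projected SGD and every $Q$,
\[
\E\min\{1,\|\kk_t\|\}\le C\eps\omega_t,\qquad\text{where }\ \omega_t=\omega+(t+1)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma\le t$ be the number of consecutive clean steps just before step $t$. Given $\Gamma$ and $\w_{t-\Gamma}$, these steps use independent examples from $P$. Splitting the sum at $n+1=1/\eps$ gives
\[
\E(\Gamma+1)^{-1/2}\le(t+1)^{-1/2}+\sum_{n\ge0}\frac{\eps(1-\eps)^n}{\sqrt{n+1}}\le(t+1)^{-1/2}+3\sqrt\eps .
\]
By Lemma~\ref{small}, for each unit vector $\uu$, the variable $\ip{\uu}{\w_t}$ falls in any interval of length $\eta$ with probability at most $C\omega_t$.

The example at step $t$ is independent of $\w_t$. Condition on its being the outlier $R\uu$, with $R>0$ and $\|\uu\|=1$. The function $g(s)=\min\{1,\eta Rq(Rs)\}$ is unimodal, and $\int g\le\eta B$. Partition the line into cells of length $\eta$. Set aside a cell containing a mode and its two neighbors. On every other cell, the supremum of $g$ is at most its average on the adjacent cell nearer the mode. So the suprema sum to at most $B+3$, and $\E\,g(\ip{\uu}{\w_t})\le C(B+3)\omega_t$. This bound does not depend on $R$ or $\uu$. Average over $Q$ and multiply by $\eps$. \qed
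\end{proof}

\begin{lemma}\label{drift}
Let $G$ be $\alpha$-strongly convex on a ball $\mathcal K$ containing a stationary point $\w^*$. Let $\nu\ge\sqrt\eta$, and let $S\subset\mathcal K$ be a closed convex set containing $\w^*$, of diameter at most $3\nu$. The function $V(\w)=(\mathrm{dist}(\w,S)^2+\nu^2)^{1/2}$ is $1$-Lipschitz, and for $\w_t\in\mathcal K$,
\[
\E[V(\bar\w_t)\mid\w_t]\le(1-\alpha\eta)V(\w_t)+C\eta(\nu+\eps).
\]
\end{lemma}
\begin{proof}
The Lipschitz bound is inherited from the distance function. The map $M$ is a $(1-\alpha\eta)$-contraction on $\mathcal K$, and it moves each point of $S$ by at most $3\beta\eta\nu$. Hence $\mathrm{dist}(M(\w),S)\le(1-\alpha\eta)\,\mathrm{dist}(\w,S)+3\beta\eta\nu$. By the triangle inequality in the plane,
\[
V(M(\w))\le(1-\alpha\eta)V(\w)+(\alpha+3\beta)\eta\nu .
\]
For any $\w$, let $\mathbf p$ be its nearest point in $S$. Then $V(\w+\Delta)^2\le V(\w)^2+2\ip{\w-\mathbf p}{\Delta}+\|\Delta\|^2$, so
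\[
V(\w+\Delta)\le V(\w)+\frac{\ip{\w-\mathbf p}{\Delta}}{V(\w)}+\frac{\|\Delta\|^2}{2\nu}.
\]
Apply this at $M(\w_t)$ with $\Delta=\eta\xi_t$, and use $\eta^2/\nu\le\eta\nu$. \qed
\end{proof}

We write $U(\w)=(\|\w-\w^*\|^2+\eta)^{1/2}$ for the case $S=\{\w^*\}$, $\nu=\sqrt\eta$.

\medskip\noindent\textbf{Part (a).}
By \eqref{inward}, the positive part of $\|\w_t\|-\rho/2$ grows by at most $\|\kk_t\|$ in step $t$, before projection. So a projection within $T$ steps requires $\sum_{t<T}\min\{1,\|\kk_t\|\}\ge\min\{1,\rho/2\}$. Apply Markov's inequality and Lemma~\ref{influence}.

\medskip\noindent\textbf{Part (b).}
Since $\bar\w_t\in W$, we have $\|\w_{t+1}-\bar\w_t\|\le\min\{2\rho,\|\kk_t\|\}$. Thus
\begin{equation}\label{damage}
\E\|\w_{t+1}-\bar\w_t\|\le C\eps\omega_t .
\end{equation}
The function $G$ is $\beta$-smooth, and it is Lipschitz on $W$. By \eqref{split} and \eqref{damage},
\[
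\E G(\w_{t+1})\le\E G(\w_t)-\eta\E\|\nabla G(\w_t)\|^2+C(\eta^2+\eta\eps+\eps\omega_t).
\]
Sum over $t<T$ and divide by $\eta T$. The claim follows from $\eta\le\omega$ and $\eps\sqrt T\le1+\eps^2T\le1+\eps\omega T$.

\medskip\noindent\textbf{Part (c).}
By Lemma~\ref{drift} and \eqref{damage},
\[
\E U(\w_{t+1})\le(1-\alpha\eta)\E U(\w_t)+C(\eta^{3/2}+\eps\omega_t).
\]
Splitting at $t+1=1/\eta$ shows that $\sum_{t<T}(1-\alpha\eta)^{T-1-t}(t+1)^{-1/2}\le C/\sqrt\eta$. Hence
\[
\E U(\w_T)\le C\big(e^{-\alpha\eta T}+\sqrt\eta+\eps/\sqrt\eta+\eps^{3/2}/\eta\big).
\]
The term $\eps/\sqrt\eta$ is at most $\sqrt\eta$ if $\eps\le\eta$, and at most $\eps^{3/2}/\eta$ otherwise. \qed

\section{Proof of Theorem~\ref{lower}}
Mixing $P$ into $Q$ simulates any smaller $\eps$. We may therefore assume
\[
\Lambda\eta\le\eps\le\eta^{3/5},\qquad\text{and we put }\ \mu=\sqrt\eps .
\]
The construction has three constants $b,A,X\ge1$, chosen in this order. After them, $\Lambda$ is taken large and $\eta_0$ small. Until the end of Step~4 below, the constants written $c$ and $C$ do not depend on $b,A,X$. The notation $o(1)$ refers to $\eta\to0$.

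\subsection{The Contamination}
Shrink $\gamma$ so that $\gamma\le\|\w^*\|/2$, and let $\mathcal K$ be the ball of radius $\gamma$ about $\w^*$. Its points have norm at most $3\rho/4$. Put $\gamma_0=\gamma/8$. Since $d\ge2$, there is a unit vector $\uu$ with $\ip{\uu}{\w^*}=-\mu$. With $\ee=\w^*/\|\w^*\|^2$, write
\[
s=\ip{\uu}{\w},\qquad h=\ip{\ee}{\w},\qquad D=\|\w-\w^*\|.
\]
On $\mathcal K$ we have $1/2\le h\le3/2$.

For $R>0$ and an interval $I$, let $\mathrm{Fan}(R,I)$ be the law of $R(\uu-\theta\ee)$ with $\theta$ uniform on $I$. We only use $\theta=o(1)$. So $\|\uu-\theta\ee\|\le2$ and $\ip{\uu}{\uu-\theta\ee}\ge1/2$, and in particular \emph{no kick decreases $s$}. At $\w\in\mathcal K$, the margin $z=R(s-\theta h)$ of such an outlier is uniform on an interval of length $Rh|I|$. Therefore its kick and margin satisfy
\begin{equation}\label{fan}
\E\|\kk\|\le\frac{4B\eta}{|I|},\qquad \Pr(z\in Z)\le\frac{2|Z|}{R|I|}
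\end{equation}
for every interval $Z$. If $Z$ lies in the range of $z$, then also $\Pr(z\in Z)\ge|Z|/(2R|I|)$.

\medskip\noindent\textbf{The wall.}
Put $\sigma=A\eta/\mu$ and $\zeta=\sigma^2/\eta=A^2\eta/\eps$. Fix $z_1>0$ with $q'(z_1)<0$ and $q(z_1)\le q(0)$. By log-concavity, $\ell=-q/q'$ is positive, continuous and nonincreasing on $[z_1,\infty)$. As $\zeta\le A^2/\Lambda$ is small, there is a $\hat z\ge z_1$ with $\ell(\hat z)q(\hat z)=\zeta$. Set
\[
R_0=\ell(\hat z)/\sigma,\qquad\hat s=\hat z/R_0,\qquad\psi=(s-\hat s)/\sigma .
\]
The wall is the outlier $R_0\uu$, drawn with probability $\eps/3$ at each step. Its kick is $\kappa(s)\uu$, where
\[
\kappa(s)=\eta R_0q(R_0s)=\sigma\,q(\hat z+\ell(\hat z)\psi)/q(\hat z).
\]
Require $A\ge\ell(z_1)\bar q$. Then
\begin{equation}\label{wall}
\kappa(s)\le\min\{\mu,\sigma e^{-\psi}\}\ \text{ for all }s,\qquad\kappa(s)\ge\sigma\ \text{ for }0\le s\le\hat s .
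\end{equation}
Indeed, $\eta R_0\bar q\le\mu$ by the choice of $A$. The bound $\sigma e^{-\psi}$ is the tangent bound for $\log q$ at $\hat z$. The lower bound follows from unimodality and $q(0)\ge q(\hat z)$.

Since $\ell\ge q/L$, we have $q(\hat z)^2\le L\zeta$ and $\ell(\hat z)^2\ge\zeta/L$. Since $q(\hat z)\ge\zeta/\ell(z_1)$ and $q$ decays exponentially, $\hat z\le C\log(\eps/\eta)$. Using the tangent bound at $s=0$, we obtain
\begin{equation}\label{thick}
e^{\hat s/\sigma}\ge\frac{q(0)}{q(\hat z)}\ge c\zeta^{-1/2},\qquad
\hat s=\frac{\sigma\hat z}{\ell(\hat z)}\le C\sqrt\eta\log(\eps/\eta).
\end{equation}
In particular, $\hat s\le\mu$ for large $\Lambda$. Also $\hat s\mu/\sigma=o(1)$, because $\eps\le\eta^{3/5}$.

\medskip\noindent\textbf{The lift.}
Let $q_1=\min_{[0,1]}q$. The lift is $\mathrm{Fan}(b\mu/(q_1\eta),[-b\mu,b\mu])$, drawn with probability $\eps/3$. By \eqref{fan}, it adds at most $B\eta\mu/b$ to the expected kick length of a step taken in $\mathcal K$.

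\medskip\noindent\textbf{The launcher.}
This part has parameters $K\in[1,1/\eta]$ and $\chi\le\eps/3$. It is $\mathrm{Fan}(K/\eta,[\hat s-4X\sigma,\hat s+4X\sigma])$, drawn with probability $\chi$. The remaining outlier probability is placed at $\mathbf 0$.

Let $Z_0=\{z:q(z)>\eta^3\}$ and $m=|Z_0|$. The interval $Z_0$ contains $[0,1]$ and lies within $C\log(1/\eta)$ of the origin. Call a launcher step a \emph{hit} if $z\in Z_0$. Other launcher steps have kicks of length at most $2\eta^2$. By \eqref{fan}, a step taken in $\mathcal K$ is a hit with probability at most $\chi m\mu/K$.

\subsection{The Iterate Is Held in a Thin Layer}
\begin{lemma}\label{trap}
The constants $b,A,X$ and further constants $C_*,c_*$ can be chosen so that the following holds. Let
\[
\mathcal L=\{\w:|\psi|\le X,\ D\le C_*\mu\},\qquad N_0=\lceil\log(1/\eta)/(\alpha\eta)\rceil,
\]
and assume
\begin{equation}\label{rare}
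\chi m\mu\log(1/\eta)\le c_*K\eta .
\end{equation}
There is an integer $N'\le C/\eta$ such that plain and projected SGD, started at any point with $D\le\gamma_0$, satisfy
\[
\sum_{t=N_0}^{N_0+N'-1}\Pr(\w_t\in\mathcal L)\ge c/\eta .
\]
\end{lemma}
\begin{proof}
In Steps 1--4 we study an auxiliary Markov chain. It uses the same examples, cancels the kick of every hit, and stops on leaving $\mathcal K$. Its steps have length $o(1)$, so it is never projected.

\smallskip\emph{Step 1: the chain comes within $O(\mu)$ of $\w^*$.}
Let $V$ be the function of Lemma~\ref{drift} with $\nu=\mu$ and $S=\{\w^*+a\uu:0\le a\le3\mu\}$. Then $D-3\mu\le V\le D+\mu$ and $|s|\le V+4\mu$.

Along $S$, the coordinate $s$ ranges over $[-\mu,2\mu]$. If $s\le\mu$, then $\kappa(s)\le\mu$ gives $V(\w+\kappa(s)\uu)\le V(\w)$. If $s>\mu$, then $\kappa(s)\le C\eta/\mu$, because $zq(z)$ is bounded. Replacing $\w_t$ by $\bar\w_t$ in these comparisons costs at most $C\eta$. So the wall adds at most $C\eps\eta/\mu=C\eta\mu$ to the expected value of $V$. The lift and the launcher also add at most $C\eta\mu$. By Lemma~\ref{drift},
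\begin{equation}\label{Vdrift}
\E[V(\w_{t+1})\mid\w_t]\le(1-\alpha\eta)V(\w_t)+C_V\eta\mu\qquad\text{for }\w_t\in\mathcal K,
\end{equation}
where $C_V$ does not depend on $b,A,X$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{max}
\Pr\Big(\max_{t\le n}V(\w_t)\ge a\Big)\le\frac{V(\w_0)+C_V\eta\mu n}{a}.
\end{equation}
Since $\eta\mu N_0=o(1)$, the chain leaves $\mathcal K$ by time $N_0$ with probability at most $1/8+o(1)\le1/4$. By \eqref{Vdrift}, the expectation of $V(\w_{N_0})$ on the complementary event is at most $C\mu$. So there is a constant $C_0$, independent of $b,A,X$, such that $V(\w_{N_0})\le C_0\mu$ with probability at least $1/2$.

\smallskip\emph{Step 2: the lift carries the chain behind the wall.}
Restart time at a point with $V\le C_0\mu$. Put
\[
N_1=\lfloor1/\eta\rfloor,\qquad C_1=2(C_0+C_V),\qquad b=\max\{4(C_1+4),\,8B/\alpha\}.
\]
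By \eqref{max}, with probability at least $1/2$ we have $V<C_1\mu$ up to time $N_1$.

At a point with $V<C_1\mu$ we have $|s|\le b\mu/4$. The range of the lift's margin then contains every $z$ with $|z|\le b^2\eps/(4q_1\eta)$, and hence contains $[0,1]$. So the next step is a lift with $z\in[0,1]$ with probability at least $p_1\eta$, where $p_1=q_1/(12b^2)$. Its kick is $\uu-\theta\ee$ times a number between $b\mu$ and $b\mu\bar q/q_1$. The new point therefore satisfies
\begin{equation}\label{lifted}
s\ge\mu,\qquad V\le C_2b\mu
\end{equation}
for a constant $C_2$.

Let $p_2$ be the probability that such a lift occurs at a step $t<N_1$, with $V<C_1\mu$ up to time $t$. Summing over the first such step gives $p_2\ge N_1p_1\eta(1/2-p_2)$. Hence $p_2\ge\min\{1/4,p_1/8\}$.

\smallskip\emph{Step 3: the wall holds.}
Restart time at a point satisfying \eqref{lifted}. Choose $H\ge1$ with $e^{-\alpha H}(C_2b+4)\le1/8$, and put $N=\lceil H/\eta\rceil$. By \eqref{max}, there is a constant $C_3$, depending on $b$, such that $V$ reaches $C_3\mu$ by time $N$ with probability at most $1/8$. Put $C_*=C_3+4$. Let $\tau$ be the first time at which $V\ge C_3\mu$ or $s<0$. Before $\tau$, both $D$ and $s$ are at most $C_*\mu$.

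Consider $\Phi_t=e^{-4\psi_t}$ at a time $t<\tau$. On a clean step, the increment of $s$ has absolute value at most $3\bar q\eta$, and its mean has absolute value at most $\eta\beta C_*\mu$. We have $\eta\mu/\sigma=\eps/A$ and $\eta^2/\sigma^2=\eps/A^2$. Since $e^a\le1+a+a^2$ for $|a|\le1$, a clean step multiplies $\Phi$ on average by at most
\[
1+4\beta C_*\eps/A+144\bar q^2\eps/A^2 .
\]
An outlier step lowers $s$ by at most $\eta\lambda C_*\mu$, so it multiplies $\Phi$ by at most $e^{4\lambda C_*\eps/A}$. Fix $A$ so large that both factors are at most $1+\eps/20$.

If $0\le s\le\hat s$, a wall step contributes a further factor of at most $e^{-4}$, by \eqref{wall}. The mean factor is then at most $(1+\eps/20)(1-(1-e^{-4})\eps/3)\le1-\eps/4$. If $s>\hat s$, then $\Phi\le1$. In both cases,
\[
\E[\Phi_{t+1}\mid\w_t]\le(1-\eps/4)\Phi_t+\eps/2 .
\]
Moreover $\Phi_0\le1$, because $\hat s\le\mu$. It follows that
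\begin{equation}\label{phi}
\E[\Phi_t;\,t<\tau]\le2,\qquad \E\,\Phi_{N\wedge\tau}\le1+\eps N .
\end{equation}
By \eqref{thick}, $s<0$ implies $\Phi\ge c\zeta^{-2}$. So the probability that $\tau\le N$ and $s_\tau<0$ is at most $C\zeta^2(1+\eps N)\le CA^4H/\Lambda$. This is at most $1/8$ for large $\Lambda$. Hence $\Pr(\tau>N)\ge3/4$.

\smallskip\emph{Step 4: the chain presses against the wall.}
For $t<\tau$, Lemma~\ref{drift} and the bounds on the three kinds of kicks give
\[
\E[U(\w_{t+1})\mid\w_t]\le(1-\alpha\eta)U(\w_t)+C\eta(\sqrt\eta+\eps)+\frac{B\eta\mu}{b}+\frac{A\eta\mu}{3}e^{-\psi_t}.
\]
Iterating on the events $\{t<\tau\}$, we obtain
\begin{align*}
\E[U(\w_N);\,\tau>N]\le{}&e^{-\alpha H}(C_2b+4)\mu+C(\sqrt\eta+\eps)+\frac{B\mu}{\alpha b}\\
&+\frac{A\eta\mu}{3}\sum_{t<N}\E[e^{-\psi_t};\,t<\tau].
\end{align*}
The left side is at least $3\mu/4$, since $s\ge0$ forces $D\ge\mu$. Each of the first three terms on the right is at most $\mu/8$. So the sum is at least $1/(A\eta)$. Now use the pointwise bound
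\[
e^{-\psi}\le e^X\mathbf 1\{|\psi|\le X\}+e^{-X}(1+e^{-4\psi}).
\]
With \eqref{phi}, it gives
\[
e^X\sum_{t<N}\Pr(\w_t\in\mathcal L)\ge\frac1{A\eta}-3Ne^{-X}\ge\frac1{2A\eta},
\]
where we fix $X$ by $e^X=12AH$.

\smallskip\emph{Step 5: return to SGD.}
From here on, constants may depend on $b,A,X$. Put $N'=N_1+N$. By Steps 1--4 and the strong Markov property, the auxiliary chain makes at least $c/\eta$ expected visits to $\mathcal L$ during $[N_0,N_0+N')$. SGD agrees with the auxiliary chain until that chain stops or a hit occurs, and a stopped chain is not in $\mathcal L$. By \eqref{rare}, the probability of a hit before stopping, within $N_0+N'$ steps, is at most $Cc_*$. So at most $Cc_*N'$ expected visits are lost. A small $c_*$ proves the lemma. \qed
\end{proof}

\subsection{Completing the Proof}
If $\sum_{t<T/2}\Pr(D_t\le\gamma_0)<T/4$, then $F_T\ge1/4$ and we are done. Otherwise apply Lemma~\ref{trap} from each time $t<T/2$. Every later time is counted at most $N'$ times, and $N_0+N'\le T/4$ for large $\Lambda$. Hence
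\begin{equation}\label{occupation}
\sum_{t<3T/4}\Pr(\w_t\in\mathcal L)\ge cT .
\end{equation}

Let $\w\in\mathcal L$. The launcher's margin is $K/\eta$ times
\[
s-\theta h=(s-\hat s)+\hat s(1-h)-(\theta-\hat s)h .
\]
In absolute value, the first term is at most $X\sigma$ and the second is at most $C\hat s\mu\le\sigma/2$. The third takes every value in $[-2X\sigma,2X\sigma]$. So the range of the margin contains $[-1/(2\mu),1/(2\mu)]$, and hence contains $Z_0$.

Fix an interval $Z\subset Z_0$. Call step $t$ a \emph{launch} if $\w_t\in\mathcal L$ and the step uses the launcher with $z\in Z$. By \eqref{occupation} and the lower bound following \eqref{fan}, the expected number of launches before time $3T/4$ is at least $cT\chi\mu|Z|/K$.

Suppose that every launch is followed by $n_*\le T/4$ iterates with $s\ge\rho/4$. These iterates have $D>\gamma_0$. They lie outside $\mathcal L$, so different launches give disjoint sets of times. Therefore
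\begin{equation}\label{final}
F_T\ge c\,n_*\chi\mu|Z|/K .
\end{equation}

Two facts control $n_*$. In plain SGD no kick decreases $s$, so
\begin{equation}\label{return}
s_{t+1}+\rho/2\ge(1-\eta\lambda)(s_t+\rho/2).
\end{equation}
In projected SGD, at a point with $s\ge\rho/4$, each of our outliers $R(\uu-\theta\ee)$ has margin at least $R\rho/8$. Since $zq(z)$ is bounded, every step from such a point has length at most $C\eta$.

\medskip\noindent\textbf{Part (a).}
Take $Z=[0,1]$, $K=\max\{1,4\rho/q_1\}$ and
\[
\chi=\min\big\{\eps/3,\ c\eta/(\mu\log^2(1/\eta))\big\},
\]
with $c$ small enough for \eqref{rare}. A launch has kick $a(\uu+o(1))$ with $a\ge4\rho$. Before projection, the new point has $s\ge(3/4-o(1))a$ and norm at most $(5/4+o(1))a$. So $s\ge\rho/2$ afterwards, with or without projection. The two facts allow $n_*=\lfloor c/\eta\rfloor$. Then \eqref{final} gives $F_T\ge c\chi\mu/\eta$, which is the claim.

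\medskip\noindent\textbf{Part (b).}
We may assume $\delta\le1/15$ and $\eps=\eta^{2/3-\delta}$. Take
\[
K=\eta^{-\delta},\qquad Z=\{z:q(z)\ge\eta^{\delta/2}\},\qquad\chi=\frac{c_*K\eta}{m\mu\log(1/\eta)} .
\]
Then \eqref{rare} holds, and $\chi\le c_*\eta^{2/3-\delta/2}\le\eps/3$ for small $\eta$. Shrink $Z_0$ toward a mode of $q$ by the factor $\delta/12$. By log-concavity, $q\ge\bar q^{\,1-\delta/12}\eta^{\delta/4}\ge\eta^{\delta/2}$ on the resulting interval. Hence $|Z|\ge\delta m/12$.

A launch now gives $s\ge\eta^{-\delta/2}/2$. By \eqref{return}, we may take $n_*=\lfloor c\delta\log(1/\eta)/\eta\rfloor$. Then \eqref{final} gives $F_T\ge c\delta^2$. \qed

\section{Proofs of Theorem~\ref{main} and Proposition~\ref{prop}}
\noindent\textbf{Theorem~\ref{main}(a).}
The upper bound is Theorem~\ref{upper}(c). For the lower bound, first take $Q=P$ and a unit vector $\uu$. For $t\ge1/\eta$, Lemma~\ref{small} gives
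\[
\Pr\big(|\ip{\uu}{\w_t-\w^*}|\le c\sqrt\eta\big)\le C(c+\sqrt\eta)\le1/2
\]
when $c$ is small. So $\mathcal E\ge c\sqrt\eta/2$. This settles the case $\eps<\Lambda\eta$, in which $\eps^{3/2}/\eta\le\Lambda^{3/2}\sqrt\eta$. For $\eps\ge\Lambda\eta$, combine it with Theorem~\ref{lower}(a) and $\frac1T\sum_{t<T}\E\|\w_t-\w^*\|\ge\gamma_0F_T$.

\medskip\noindent\textbf{Theorem~\ref{main}(b).}
Let $a>2/3$. The probability in Theorem~\ref{upper}(a) tends to zero. The bound in Theorem~\ref{upper}(c) tends to zero both at time $T$ and on average over $t<T$. This proves the first claim. The second is Theorem~\ref{lower}(b). \qed

\medskip\noindent\textbf{Proposition~\ref{prop}(a).}
Let $\mathbf n=\w^*/\|\w^*\|$, and let $Q$ be the point mass at $-R\mathbf n$ with $R>\bar q/(\eps q(0))$. On the hyperplane $\ip{\mathbf n}{\w}=0$, the flow has $\frac{d}{dt}\ip{\mathbf n}{\w}\le\bar q-\eps Rq(0)<0$. So $\ip{\mathbf n}{\w}\le0$ for all time.

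\medskip\noindent\textbf{Proposition~\ref{prop}(b).}
For either loss, $\nabla G(\mathbf 0)=-q(0)\E_P\vv$, so the logistic minimizer is also nonzero. Define $\mathbf n$ from it, and use the point mass at $-R\mathbf n$ with $R=2\rho/\eta$. The logistic loss has $q\ge1/2$ on $(-\infty,0]$. Hence $\ip{\mathbf n}{\w}\le0$ after every outlier step. Clean steps have length at most $3\eta$. So $\|\w_t-\w^*\|\ge\|\w^*\|/2$ whenever one of the last $\lfloor\|\w^*\|/(6\eta)\rfloor$ examples was an outlier. For large $t$, this has probability at least $c\min\{1,\eps/\eta\}$. The term $\sqrt\eta$ follows from Lemma~\ref{small} as above.

\medskip\noindent\textbf{Proposition~\ref{prop}(c).}
We have $|G_Q-G|\le\eps B$. So a minimizer $\hat\w$ of $G_Q$ on $W$ satisfies $\frac\alpha2\|\hat\w-\w^*\|^2\le2\eps B$.

For the converse, put $a=c\sqrt\eps$ and choose a unit vector $\uu$ with $\ip{\uu}{\w^*}=-2a$. Let $Q$ be the point mass at $R\uu$, and let $\w'=\w^*+3a\uu\in W$. If $\|\w-\w^*\|\le a$, then $\ip{\uu}{\w}\le-a$, whereas $\ip{\uu}{\w'}=a$. Hence
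\[
G_Q(\w)-G_Q(\w')\ge\eps\big(r(-Ra)-r(Ra)\big)-4\eps\bar qa-\tfrac92\beta a^2 .
\]
The first term tends to $\eps B$ as $R\to\infty$. For small $c$ and large $R$, the right side is positive. So no minimizer lies within distance $a$ of $\w^*$. \qed

\end{document}
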